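\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bs}{\beta^\star}
\newcommand{\hb}{\widehat\beta}
\newcommand{\RM}{\mathcal R_{\rm M}}
\newcommand{\RW}{\mathcal R_{\rm W}}
\newcommand{\RL}{\mathcal R_{\rm LS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Ent}{Ent}
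\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Design-Adapted Convex Regularization of Finite-Alphabet Signals:
Sharp Low-Noise Limits and Optimal Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan, Yang and Rush lower bound the risk of convex-penalized least squares under right-rotationally invariant designs, and show that a flat spectrum minimizes their bound at fixed average strength. Their penalties are separable and chosen without seeing the design. We study what convexity alone costs, allowing any convex loss and penalty that depend on the design and have a unique minimizer. Let the signal have iid coordinates on a finite alphabet with entropy $H>0$, and let the noise be Gaussian with variance $\sigma^2$. We prove that the smallest mean squared error over all such procedures and all designs of unit average strength is
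\[
(1+o(1))\,\sigma^2H^2/\log^2(1/\sigma),\qquad \sigma\downarrow0 .
\]
The lower bound holds in every dimension. It is attained in high dimension by penalized least squares with a random tight frame of relative rank about $H/\log(1/\sigma)$.

For quadratic losses and a right-rotationally invariant design whose limiting spectrum is fixed, with upper edge $s_+$, the optimum is $(1+o(1))\,\sigma^2H/(s_+\log(1/\sigma))$. In this regime the convex order on spectra is reversed, and the flat spectrum is the worst one with its mean. The lower bounds come from finite-sample inequalities between risk and mutual information. The attaining penalties are strongly convex, but are not claimed to be efficiently computable.
\end{abstract}

\section{Introduction}

A convex estimator is often built with the measurement matrix in hand. The loss may be preconditioned by the design \citep{JR}, and the penalty may be trained for a given forward operator \citep{Muk}. The sharp barriers for convex regularization in proportional dimension \citep{CM,TYR} do not cover this freedom, because their proofs need the penalty to be independent of the design. This paper asks which limitations remain when convexity is the only constraint, and how measurement strength should then be allocated.

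\textbf{Statistical model.}
We observe $X\in\R^{n\times p}$ and
\begin{equation}\label{eq:model}
y=X\bs+\sigma Z,\qquad Z\sim N(0,I_n),
\end{equation}
and estimate the random signal $\bs$ by
\begin{equation}\label{eq:est}
\hb(y)=\argmin_{\beta\in\R^p}\{\ell(y-X\beta)+h(\beta)\}.
\end{equation}
The convex functions $\ell$ and $h$ may depend on $X$, $\sigma$ and the prior, but not on $y$. The minimizer is required to be unique. The risk is the mean squared error per coordinate, and the average strength of the design is $\|X\|_F^2/p$.

\textbf{A motivating example.}
Let $\bs$ have iid Rademacher entries, let $X$ be a Haar orthogonal matrix, and use the least squares loss. For $\sigma\le1$, every convex penalty has risk at least $c\sigma^2$, where $c>0$ is the scalar Bayes risk at unit noise. Now delete all but a fraction $q$ of the rows of $X$. As $p\to\infty$ and then $\sigma\downarrow0$, some strongly convex penalty has risk at most $(q+o(1))\sigma^2$. So for $q<c$, deleting observations improves the best convex estimator. Rescaling the remaining rows to restore unit strength gives $(q^2+o(1))\sigma^2$. These claims follow from Theorem~\ref{thm:ls}.

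\textbf{From fixed penalties to design-adapted procedures.}
In the example, the design that is best for the bound of \citet{TYR} loses to a rank-deficient design by an arbitrarily large factor. The gain must stop somewhere, since too few rows cannot identify the signal. This leads to our question.
\begin{quote}
\emph{How small can the risk of a convex estimator be when the loss and penalty are adapted to the design, and which spectrum achieves that risk?}
\end{quote}

\subsection{Main contributions}

In the following three results the coordinates of $\bs$ are iid on a finite alphabet with entropy $H>0$. Limits are taken as $p\to\infty$ and then $\sigma\downarrow0$.

\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item \textbf{A sharp barrier over all designs, losses and penalties.}
At unit average strength the optimal risk is asymptotic to $\sigma^2H^2/\log^2(1/\sigma)$. The lower bound needs neither a random design nor a large dimension, and least squares with a tight frame attains it. For quadratic losses, every asymptotically optimal design puts nearly all its strength on eigenvalues close to $\log(1/\sigma)/H$.

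\item \textbf{Reversal of the spectral order.}
For quadratic losses and a right-rotationally invariant (RRI) design with fixed limiting spectrum, the optimal risk is asymptotic to $\sigma^2H/(s_+\log(1/\sigma))$. It depends on the spectrum only through the upper edge $s_+$, so a mean-preserving spread can only lower the leading constant.

\item \textbf{The limit for unweighted least squares.}
Consider an RRI design whose spectral mass at zero, if any, is an exact null space. The worst case over alphabets and priors of the optimal risk divided by $\sigma^2$ equals the inverse moment of the positive spectrum. When the null space is large enough, the Bayes--VAMP lower bound fails for design-adapted penalties.
\end{enumerate}

\subsection{Relation to prior work}

The closest work is \citet{TYR}, which treats fixed separable penalties under RRI designs and compares the resulting bounds across spectra. It builds on \citet{CM}, who treat symmetric penalties under iid Gaussian designs. Our class is larger than both, so our constructions contradict neither. Their lower bounds rest on state evolution, which we do not use. \citet{Bel} gives lower bounds for penalized least squares on arbitrary designs, expressed through the chosen penalty. \citet{KKMR} give lower bounds for the Lasso after a design-dependent change of basis. We are not aware of an earlier sharp bound over all convex losses, penalties and designs.

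The posterior mean is itself a penalized least squares estimator, with a penalty that depends on the design and is generally not convex \citep{GM,GN}. Our estimator is a linear reconstruction plus a nonlinear correction in $\ker X$. This is the form of the null-space networks of \citet{SAH}, and we realize it as the exact minimizer of a strongly convex objective. That discrete signals can be decoded from few measurements at low noise is well known \citep{WV}. Lemma~\ref{lem:decode} is a quantitative version, proved by standard random coding.

The lower bounds use Stein's identity \citep{Stein} and an entropy computation along an interpolation of maps, in the spirit of \citet{McC}. Lemma~\ref{lem:count} is a variant of the eigenvalue inequalities of \citet{Weyl}. Lemma~\ref{lem:mono} is a pathwise form of the fact that normalized proximal risk is largest at vanishing noise \citep{OH}.

\subsection{Organization of the paper}
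Section~\ref{sec:model} defines the procedures and recalls the Bayes--VAMP benchmark. Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} applies them to several designs. The appendices contain the proofs.

\section{Model and the design-adapted risks}\label{sec:model}

\subsection{Model and procedures}

\textbf{Notation.}
Logarithms are natural, and $\log_+x=\log\max\{x,1\}$. The eigenvalues of $X^TX$ are $s_1\ge\dots\ge s_p$, with empirical law $\mu_p$ and mean $\bar s_p=\|X\|_F^2/p$. We write $Df$ for a Jacobian and $\prox_g(u)=\argmin_x\{\|x-u\|^2/2+g(x)\}$. Risks and mutual informations are conditional on $X$, and
\[
\mmse(X)=p^{-1}\E\|\bs-\E[\bs\mid y]\|^2
\]
is the Bayes risk. ``With high probability'' means on an event for $X$ whose probability tends to one as $p\to\infty$ with $\sigma$ fixed.

\textbf{Assumptions.}
The first assumption is always in force. The other two are invoked when needed.

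\begin{assumption}[Signal and noise]
The variables $\bs$, $Z$ and $X$ are independent, $\sigma>0$, and $v:=p^{-1}\E\|\bs-\E\bs\|^2\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Finite alphabet]\label{ass:finite}
The coordinates of $\bs$ are iid with a fixed law $\pi$ supported on $M$ points, $2\le M<\infty$. We write $H$ for its entropy, and $d_-$ and $d_+$ for the smallest and largest distances between distinct support points.
\end{assumption}

\begin{assumption}[RRI design]\label{ass:rri}
We have $X=U\Sigma V^T$, with $U,\Sigma$ deterministic and $V$ Haar orthogonal. Moreover $\sup_p\|X\|_{\rm op}<\infty$, and $\mu_p$ converges weakly to a law $\mu\ne\delta_0$.
\end{assumption}

Random $U,\Sigma$ independent of $V$ are handled by conditioning. We write $\bar s$ for the mean of $\mu$, and set
\[
s_+=\max\operatorname{supp}\mu,\qquad
I_+=\int_{(0,\infty)}\frac{\mu(ds)}{s},\qquad
L=\log\frac1\sigma,\qquad q_\sigma=\frac HL .
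\]

\begin{definition}[Convex procedure]
Given $X$, a \emph{convex procedure} is a pair of proper, lower semicontinuous, convex functions $\ell:\R^n\to\R\cup\{+\infty\}$ and $h:\R^p\to\R\cup\{+\infty\}$ for which \eqref{eq:est} has a unique minimizer for almost every $y$. Its risk is $R=p^{-1}\E\|\hb-\bs\|^2$. The loss is \emph{quadratic} if $\ell(u)=u^TWu/2$ with $W\succeq0$, and \emph{unweighted} if $W=I_n$. The infima of $R$ over all procedures, over those with quadratic loss, and over those with unweighted loss are denoted by
\[
\RM(X)\le\RW(X)\le\RL(X).
\]
\end{definition}

Uniqueness cannot simply be dropped, because every estimator is a minimizer when $\ell=h=0$. Infinite values are allowed, so constraints on the residual or on $\beta$ are covered.

\subsection{The scalar benchmark}\label{sec:vamp}

Let $m_\pi(\tau)$ be the Bayes risk for estimating $B\sim\pi$ from $B+N(0,\tau)$. The Bayes--VAMP map is
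\begin{equation}\label{eq:vamp}
T(\tau)=\omega\,\frac{1-x}{x},\qquad
\omega=\frac{m_\pi(\tau)}{1-m_\pi(\tau)/\tau},\qquad
x=\int\frac{\omega s}{\sigma^2+\omega s}\,\mu(ds).
\end{equation}
\citet{TYR} show that $T$ is continuous and bounded, and has a greatest fixed point $\tau_B^+$. They prove that $m_\pi(\tau_B^+)$ lower bounds the asymptotic error of least squares with any fixed separable penalty in their admissible class. Write $\mu_2\succeq_{\rm cx}\mu_1$ if $\int\varphi\,d\mu_2\ge\int\varphi\,d\mu_1$ for all convex $\varphi$. Their bound is nondecreasing in this order, so the flat law $\delta_{\bar s}$ minimizes it at fixed mean.

\section{Main results}\label{sec:main}

We first give two finite-sample lower bounds and one construction. We then match them, first over all designs and then at a fixed spectrum.

\subsection{Information inequalities for convex estimation}

\begin{theorem}[Risk and mutual information]\label{thm:info}
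Fix any $X$ and any prior with $0<v<\infty$. Let a convex procedure have risk $R<\infty$, and put $\iota=I(\bs;y)/p$ and $\Lambda=\frac12\log_+(v/R)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every convex loss,
\begin{equation}\label{eq:infoM}
\iota\le\frac{\sqrt{\bar s_pR}}{\sigma}\,(2+\Lambda).
\end{equation}
\item If the loss is quadratic, then for all $a,\kappa>0$,
\begin{equation}\label{eq:infoW}
\iota\le\frac{4\sqrt{\bar s_pR}}{\sigma}
+\frac\Lambda a\left\{\frac{\kappa R}{\sigma^2}
+\int\log_+\Big(\frac{e^{a-1}s}{\kappa}\Big)\,\mu_p(ds)\right\}.
\end{equation}
\end{enumerate}
\end{theorem}

Here $R>0$, since the posterior is equivalent to the nondegenerate prior. The proof is in Appendix~\ref{app:info}, and its idea is as follows. Convexity makes $y\mapsto y-(1-t)X\hb(y)$ injective for $t\in(0,1]$. If $\hb$ is accurate and $t$ is slightly below $\sigma$, the image of $y$ is almost pure noise, so the map lowers entropy by about $I(\bs;y)$. Each degree of freedom of the fit can remove at most $\log(1/t)$. The fit therefore needs about $I(\bs;y)/L$ degrees of freedom, and these pass noise into the estimate.

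\subsection{Penalties that use the null space}

\begin{proposition}\label{prop:null}
Let $\bs$ have iid coordinates. For every $X$,
\begin{equation}\label{eq:null}
\RL(X)\le\mmse(X)+\int_{(0,\infty)}\frac{\sigma^2v}{\sigma^2+vs}\,\mu_p(ds)
\le\mmse(X)+\frac{\sigma^2}p\sum_{i:\,s_i>0}\frac1{s_i}.
\end{equation}
The bound also holds for the infimum over strongly convex penalties.
\end{proposition}

Convexity thus costs nothing in directions that the loss does not see. For a finite alphabet, the Bayes term is negligible once slightly more than $q_\sigma p$ directions are measured.

\begin{lemma}\label{lem:decode}
Let Assumption~\ref{ass:finite} hold and fix $\eta,s_0>0$. There is $\sigma_0(\pi,\eta,s_0)>0$ with the following property for each $\sigma<\sigma_0$. If $X$ satisfies Assumption~\ref{ass:rri}, and $X^TX$ has at least $(1+\eta)q_\sigma p$ eigenvalues in $[s_0,\infty)$ for all large $p$, then $\mmse(X)\le2d_+^2\sigma^3$ with high probability.
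\end{lemma}

Both statements are proved in Appendix~\ref{app:upper}.

\subsection{The optimal design}

\begin{theorem}[Barrier over all designs]\label{thm:design}
Let Assumption~\ref{ass:finite} hold. For every $\epsilon\in(0,1)$ there is $\sigma_0(\pi,\epsilon)>0$ such that \textup{(i)} and \textup{(ii)} hold for each $\sigma<\sigma_0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Lower bound.} For all $n,p$ and every $X$ with $\|X\|_F^2\le p$,
\[
\RM(X)\ge(1-\epsilon)\frac{\sigma^2H^2}{\log^2(1/\sigma)}.
\]
\item \textbf{Attainment.} Let $k=\lceil(1+\epsilon/3)q_\sigma p\rceil$, and let $X$ consist of $k$ rows of a Haar orthogonal matrix, multiplied by $\sqrt{p/k}$. Then $\|X\|_F^2=p$ and, with high probability,
\[
\RL(X)\le(1+\epsilon)\frac{\sigma^2H^2}{\log^2(1/\sigma)}.
\]
\item \textbf{Shape of optimal spectra.} Let $X$, and its dimensions, vary with $\sigma$ so that $\|X\|_F^2\le p$ and $\RW(X)\le(1+o(1))\sigma^2q_\sigma^2$ as $\sigma\downarrow0$. Then for every $\eta>0$,
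\[
\int s\,\mathbf 1\{|q_\sigma s-1|\le\eta\}\,\mu_p(ds)\longrightarrow1 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. With an orthogonal design, rounding $X^Ty$ to the alphabet has risk at most $d_+^2\exp\{-d_-^2/(8\sigma^2)\}$. Part (i) therefore measures a cost of convexity that no choice of design, loss or penalty removes. By part (ii), once the design is optimized, no convex loss improves on least squares to leading order.

\subsection{Spectral ordering at low noise}

When the spectrum is given, a quadratic loss can create a null space by ignoring all but the leading singular directions. This turns out to be optimal among quadratic losses.

\begin{theorem}[Fixed spectrum]\label{thm:edge}
Let Assumptions~\ref{ass:finite} and~\ref{ass:rri} hold. For every $\epsilon\in(0,1)$ there is $\sigma_0(\pi,\mu,\epsilon)>0$ such that, for each $\sigma<\sigma_0$, with high probability
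\[
(1-\epsilon)\frac{\sigma^2H}{s_+\log(1/\sigma)}\le\RW(X)\le(1+\epsilon)\frac{\sigma^2H}{s_+\log(1/\sigma)}.
\]
\end{theorem}

\begin{corollary}[Reversal of the convex order]\label{cor:order}
In the setting of Theorem~\ref{thm:edge}, the constant $H/s_+$ is nonincreasing in the order $\succeq_{\rm cx}$. Among laws with a given mean in a given bounded interval, the flat law is its unique maximizer, and the law supported on the endpoints is a minimizer.
\end{corollary}

The proofs are in Appendix~\ref{app:sharp}. The two extremal laws are the same as for the Bayes--VAMP bound, with their roles exchanged.

\subsection{Unweighted least squares}

The unweighted loss cannot ignore a measured direction. Its behavior is governed by $I_+$, the quantity that also decides when \citet{TYR} impose their width condition.

\begin{theorem}\label{thm:ls}
Let Assumption~\ref{ass:rri} hold, with $\rank(X)/p\to\mu((0,\infty))$.
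\begin{enumerate}[label=\textup{(\roman*)}]
\item If $I_+<c<\infty$, then for every prior in Assumption~\ref{ass:finite} and each sufficiently small $\sigma$, we have $\RL(X)\le c\sigma^2$ with high probability.
\item If $c<I_+$, there is a prior in Assumption~\ref{ass:finite} such that $\RL(X)\ge c\sigma^2$ for all sufficiently small $\sigma$ and all large $p$.
\item If $X^TX=I_p$, then for every prior in Assumption~\ref{ass:finite} and every $\sigma$, we have $\RL(X)\ge\sigma^2\sup_{\tau\ge\sigma^2}m_\pi(\tau)/\tau$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:vamp}
In the setting of Theorem~\ref{thm:ls}, let Assumption~\ref{ass:finite} hold, and suppose that $\mu((0,\infty))\le m_\pi(\tau_0)/\tau_0$ for some $\tau_0>0$. Then $m_\pi(\tau_B^+)\ge m_\pi(\tau_0)>0$ for every $\sigma$. In contrast, for every $\epsilon>0$ and each sufficiently small $\sigma$, we have $\RL(X)\le\epsilon$ with high probability.
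\end{corollary}

The proofs are in Appendix~\ref{app:ls}.

\begin{remark}[Scope]
Our penalties encode a posterior mean, so Corollary~\ref{cor:vamp} does not bear on the conjectured optimality of Bayes--VAMP among efficient algorithms. One case is left open. At a fixed spectrum with general convex losses, our results place $\RM$ between $\sigma^2H^2/(\bar sL^2)$ and $\sigma^2H/(s_+L)$ to leading order, and we do not determine its order.
\end{remark}

\section{Design spectra: examples}\label{sec:examples}

Each example has unit average strength. We assume a finite alphabet and take $p\to\infty$ before $\sigma\downarrow0$.

\textbf{Two-tier spectra.}
For $\mu=\frac12(\delta_{1-b}+\delta_{1+b})$ with $0\le b<1$, Theorem~\ref{thm:edge} gives $\RW\sim\sigma^2H/((1+b)L)$. Separating the tiers lowers this risk, whereas the Bayes--VAMP bound can only rise. The reversal thus occurs for invertible designs with condition number arbitrarily close to one.

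\textbf{Gaussian designs.}
For iid $N(0,1/n)$ entries with $n/p\to\delta\in(0,\infty)$, the Marchenko--Pastur edge gives $\RW\sim\sigma^2H/((1+\delta^{-1/2})^2L)$. At fixed total strength, fewer and stronger rows are better.

\textbf{Products of Gaussian matrices.}
A product of $j$ independent square Gaussian factors, each normalized as above, has the Fuss--Catalan edge $s_+=(j+1)^{j+1}/j^j$. Each added layer therefore lowers the leading constant of $\RW$. \citet{TYR} show that each added layer strictly raises the Bayes--VAMP bound.

\appendix

\section{Proof of Theorem~\ref{thm:info}}\label{app:info}

We reduce to smooth losses, record the properties of the fitted values, and prove an entropy bound and a matrix inequality.

\subsection{Regular procedures}

Call a procedure \emph{regular} if $h$ is strongly convex and $\ell$ is $C^2$ with $c_1I\preceq\nabla^2\ell\preceq c_2I$ for some $0<c_1\le c_2<\infty$. None of our bounds depends on these constants.

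\begin{lemma}\label{lem:approx}
The risk of a convex procedure, if finite, is a limit of risks of regular procedures. If its loss is quadratic or unweighted, their losses can be taken of the same kind.
\end{lemma}

\begin{proof}
The Moreau envelopes $\ell_j^0(u)=\min_{u'}\{\ell(u')+j\|u-u'\|^2/2\}$ are convex, have $j$-Lipschitz gradients, and increase to $\ell$. Put $\ell_j(u)=\E\,\ell_j^0(u+Z/j)+\|u\|^2/j$. Then $\ell_j$ has the required Hessian bounds, and
\[
0\le\ell_j(u)-\ell_j^0(u)\le(n/2+\|u\|^2)/j.
\]
If $\ell$ is quadratic, so is $\ell_j$, up to an additive constant. If $\ell$ is unweighted, take $\ell_j=\ell_j^0=\ell$ instead.

For large $K$, let $\hb_j$ minimize $\ell_j(y-X\beta)+h(\beta)+\|\beta\|^2/j$ over $\|\beta\|\le K$. This is a regular procedure. Suppose that $\hb(y)$ is unique and $\|\hb(y)\|\le K$, and let $\beta'$ be a limit point of $\hb_j(y)$. Comparison with $\hb(y)$ and lower semicontinuity give, for each $i$,
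\[
\ell_i^0(y-X\beta')+h(\beta')\le\ell(y-X\hb)+h(\hb).
\]
Letting $i\to\infty$ shows that $\beta'=\hb(y)$. By dominated convergence, the contribution of $\{\|\hb\|\le K\}$ to the risk converges. On the complement, both squared errors are at most $(\|\hb\|+\|\bs\|)^2$, which is integrable. Letting $K\to\infty$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:jac}
For a regular procedure, $\hb$ is Lipschitz, and $y\mapsto y-(1-t)X\hb(y)$ is injective for each $t\in(0,1]$. For almost every $y$, the matrices $J=XD\hb(y)$ and $A=\nabla^2\ell(y-X\hb(y))$ are such that $AJ$ is symmetric and $0\preceq AJ\preceq A$. In particular, all eigenvalues of $J$ lie in $[0,1]$.
\end{lemma}

\begin{proof}
Let $\psi=y-X\hb$ and $w=\nabla\ell(\psi)$, so that $X^Tw\in\partial h(\hb)$. Write $\Delta$ for the difference between values at two observations. For some $c_0>0$,
\begin{equation}\label{eq:monotone}
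\ip{\Delta w}{X\Delta\hb}\ge c_0\|\Delta\hb\|^2,\qquad
\ip{\Delta w}{\Delta\psi}\ge c_1\|\Delta\psi\|^2,\qquad
\|\Delta w\|\le c_2\|\Delta\psi\|.
\end{equation}
Hence $c_0\|\Delta\hb\|^2+c_1\|\Delta\psi\|^2\le c_2\|\Delta\psi\|\|\Delta y\|$, so $\psi$, $\hb$ and $w$ are Lipschitz. Also $\ip{\Delta w}{\Delta\psi+tX\Delta\hb}>0$ whenever $\Delta y\ne0$, which proves injectivity.

The minimum value $F(y)$ in \eqref{eq:est} is convex in $y$. It is touched from above at $y$ by the smooth function $y'\mapsto\ell(y'-X\hb(y))+h(\hb(y))$, so $\nabla F=w$. Therefore $Dw=A(I-J)$ is symmetric almost everywhere, and $J$ is self-adjoint for the inner product defined by $A$. The first inequality in \eqref{eq:monotone} gives $\ip{A(I-J)u}{Ju}\ge0$ for all $u$. Taking $u$ to be an eigenvector shows that each eigenvalue satisfies $\lambda(1-\lambda)\ge0$.
\end{proof}

\subsection{An entropy bound and an eigenvalue count}

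\begin{lemma}\label{lem:entropy}
Let $\tilde y=X\bs+\varsigma Z$ with $\varsigma>0$, and let $b:\R^n\to\R^p$ be Lipschitz with $\E\|b(\tilde y)-\bs\|^2\le pR$. Put $t=\min\{1,\sqrt{R/v}\}$. Suppose that $\Phi(u)=u-(1-t)Xb(u)$ is injective, and that the eigenvalues $\lambda_i$ of $XDb$ lie in $[0,1]$ almost everywhere. Then
\begin{equation}\label{eq:entropy}
I(\bs;\tilde y)\le\frac{2p\sqrt{\bar s_pR}}{\varsigma}
+\E\sum_{i=1}^n\log\frac1{1-(1-t)\lambda_i(\tilde y)} .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Ent$ for differential entropy. The map $\Phi$ is Lipschitz and injective, with $t^n\le\det D\Phi\le1$. By the area formula, $\Phi(\tilde y)$ has a density, and
\begin{equation}\label{eq:change}
\begin{aligned}
\Ent(\Phi(\tilde y))&=\Ent(\tilde y)+\E\log\det D\Phi(\tilde y)\\
&=\Ent(\varsigma Z)+I(\bs;\tilde y)+\E\log\det D\Phi(\tilde y).
\end{aligned}
\end{equation}
Up to a deterministic shift, $\Phi(\tilde y)$ equals
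\[
Y=\varsigma Z+X\xi,\qquad \xi=t(\bs-\E\bs)-(1-t)(b(\tilde y)-\bs).
\]
The choice of $t$ gives $\E\|\xi\|^2\le4pR$. Let $C=\E YY^T\succ0$ and $\bar Y=C^{-1/2}Y$, so that $\E\bar Y\bar Y^T=I_n$. By Cauchy--Schwarz,
\[
\tr C^{1/2}=\E\ip{\bar Y}{Y}
=\varsigma\,\E\ip{\bar Y}{Z}+\E\ip{X^T\bar Y}{\xi}
\le\varsigma n+2\|X\|_F\sqrt{pR}.
\]
Gaussian laws maximize entropy for given second moments, and $\log x\le x-1$. Hence
\[
\Ent(Y)-\Ent(\varsigma Z)\le\log\det(C^{1/2}/\varsigma)
\le\frac{\tr C^{1/2}}{\varsigma}-n\le\frac{2p\sqrt{\bar s_pR}}{\varsigma}.
\]
Together with \eqref{eq:change}, this proves \eqref{eq:entropy}.
\end{proof}

\begin{lemma}\label{lem:count}
Let $G\in\R^{p\times n}$, and suppose that the eigenvalues $\lambda_i$ of $XG$ lie in $[0,1]$. For all $a,\kappa>0$,
\[
a\sum_{i=1}^n\lambda_i^2\le\kappa\|G\|_F^2+\sum_{i=1}^p\log_+(e^{a-1}s_i/\kappa).
\]
\end{lemma}

\begin{proof}
Since the eigenvalues are real, $XG$ is upper triangular in some real orthonormal basis $u_1,\dots,u_n$. Put $x_i=X^Tu_i$ and $g_i=Gu_i$. Then $\ip{x_i}{g_i}=\lambda_i$, and $\ip{x_j}{g_i}=0$ for $j>i$. Let $\rho_i$ be the squared distance from $x_i$ to $\operatorname{span}\{x_j:j>i\}$. It follows that $\lambda_i^2\le\rho_i\|g_i\|^2$. Write $c=e^{a-1}/\kappa$. If $\rho_i>0$, then
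\[
a\lambda_i^2-\kappa\|g_i\|^2\le\lambda_i^2(a-\kappa/\rho_i)\le\log_+(c\rho_i),
\]
because $\lambda_i^2\le1$ and $a-x\le a-1-\log x$. If $\rho_i=0$, then $\lambda_i=0$ and the outer inequality is trivial.

Let $S=\{i:c\rho_i>1\}$. Distances increase when the span is restricted to indices in $S$, so Gram--Schmidt gives $\prod_{i\in S}\rho_i\le\det(\ip{x_i}{x_j})_{i,j\in S}$. This Gram matrix is a compression of $XX^T$. By interlacing, its determinant is at most $s_1\cdots s_{|S|}$. Therefore $\sum_i\log_+(c\rho_i)\le\sum_i\log_+(cs_i)$, and summing over $i$ proves the claim.
\end{proof}

\subsection{Completion of the proof}

Both bounds are continuous in $R>0$, so by Lemma~\ref{lem:approx} we may assume that the procedure is regular. Note that $\log(1/t)=\Lambda$.

\emph{Part (i).}
By Lemma~\ref{lem:jac}, we may apply Lemma~\ref{lem:entropy} with $b=\hb$ and $\varsigma=\sigma$. Convexity in $\lambda$ gives $-\log(1-(1-t)\lambda)\le\Lambda\lambda$ on $[0,1]$. By Stein's identity and Cauchy--Schwarz,
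\[
\E\sum_i\lambda_i=\E\tr(XD\hb)=\frac1\sigma\,\E\ip{X^TZ}{\hb-\bs}\le\frac{p\sqrt{\bar s_pR}}{\sigma}.
\]
This proves \eqref{eq:infoM}.

\emph{Part (ii), Step 1: smooth the estimator.}
Let $\varsigma=\sigma/\sqrt2$ and $b(u)=\E\,\hb(u+\varsigma Z')$, where $Z'$ is an independent copy of $Z$. We may write $y=\tilde y+\varsigma Z'$ with $\tilde y=X\bs+\varsigma Z$. Thus $I(\bs;y)\le I(\bs;\tilde y)$, and Jensen's inequality gives $\E\|b(\tilde y)-\bs\|^2\le pR$.

Put $G=Db$. The matrix $A=W\succ0$ in Lemma~\ref{lem:jac} is now constant. Averaging therefore shows that $WXG$ is symmetric with $0\preceq WXG\preceq W$, so the eigenvalues of $XG$ lie in $[0,1]$. Moreover $WD\Phi\succeq tW$, so $W\Phi$ is strongly monotone and $\Phi$ is injective. Hence Lemma~\ref{lem:entropy} applies to $b$.

\emph{Step 2: bound its Jacobian by the risk.}
Condition on $\bs$, and let $\sum_jf_j$ be the Hermite expansion by degree of $f(z)=\hb(X\bs+\sigma z)-\bs$. By Mehler's formula,
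\[
b(X\bs+\varsigma z)-\bs=\E f\big((z+Z')/\sqrt2\big)=\sum_j2^{-j/2}f_j(z).
\]
Since $j2^{-j}\le1/2$ for all integers $j\ge0$,
\[
\varsigma^2\,\E\|G(\tilde y)\|_F^2=\sum_jj2^{-j}\,\E\|f_j(Z)\|^2\le\tfrac12\,\E\|f(Z)\|^2 .
\]
Averaging over $\bs$ gives $\E\|G(\tilde y)\|_F^2\le pR/\sigma^2$. In particular,
\[
\E\sum_i\lambda_i=\E\tr(XG)\le p\sqrt{\bar s_pR}/\sigma.
\]

\emph{Step 3: count eigenvalues.}
For $\lambda\in[0,1]$,
\[
-\log(1-(1-t)\lambda)=\sum_{j\ge1}\frac{(1-t)^j\lambda^j}{j}\le\lambda+\Lambda\lambda^2 .
\]
Substitution in \eqref{eq:entropy} yields
\[
\iota\le(1+2\sqrt2)\frac{\sqrt{\bar s_pR}}{\sigma}+\frac\Lambda p\,\E\sum_i\lambda_i^2 .
\]
Lemma~\ref{lem:count} and Step 2 now give \eqref{eq:infoW}.\qed

\section{Proofs of Proposition~\ref{prop:null} and Lemma~\ref{lem:decode}}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
By translation, assume that $\E\bs=0$. Let $P$ be the orthogonal projection onto the row space of $X$, let $Q=I_p-P$, and put $\alpha=\sigma^2/v$. The ridge estimate $\widehat u=(X^TX+\alpha I_p)^{-1}X^Ty$ lies in the row space. Since $\bs$ has covariance $vI_p$,
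\begin{equation}\label{eq:ridge}
\E\|\widehat u-P\bs\|^2=\sum_{i:\,s_i>0}\frac{\sigma^2v}{\sigma^2+vs_i}.
\end{equation}
The vector $\widehat u$ determines the sufficient statistic $X^Ty$, so $\E[Q\bs\mid y]$ is a square-integrable function of $\widehat u$. Given $\epsilon>0$, density in $L^2$ provides a smooth, compactly supported map $N$ from the row space to $\ker X$ with
\begin{equation}\label{eq:N}
\E\|N(\widehat u)-Q\bs\|^2\le p\,\mmse(X)+\epsilon .
\end{equation}
Choose $K>0$ bounding $N$ and the operator norms of its first two derivatives. Let $\eta=\alpha/(8K^2)$, and define
\[
h(\beta)=\frac\alpha2\|P\beta\|^2+\eta\,\|Q\beta-N(P\beta)\|^2\quad\text{if }\|Q\beta\|\le K,
\]
with $h=+\infty$ elsewhere. On this closed convex domain $\|Q\beta-N(P\beta)\|\le2K$. The second derivative of $h$ in a direction $z$ is therefore at least
\[
(\alpha-4\eta K^2)\|Pz\|^2+2\eta\,\|Qz-DN(P\beta)Pz\|^2 .
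\]
The first coefficient equals $\alpha/2$ and $\|DN\|_{\rm op}\le K$, so $h$ is strongly convex.

The least squares objective with penalty $h$ is the ridge objective in $P\beta$, plus the nonnegative term $\eta\|Q\beta-N(P\beta)\|^2$. Its unique minimizer is thus $\widehat u+N(\widehat u)$. Add \eqref{eq:ridge} and \eqref{eq:N}, and let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
\emph{Step 1: choose a decoder.}
Let $q=(1+\eta)q_\sigma$ and $k=\lceil qp\rceil$. Let the rows of $O\in\R^{k\times p}$ be the leading $k$ right singular vectors of $X$. By rescaling the corresponding coordinates of $U^Ty$ and adding independent noise, we can simulate $y'=\sqrt{s_0}\,O\bs+\sigma Z'$. The set
\[
\mathcal T=\{b:\pi^{\otimes p}(b)\ge e^{-(1+\eta/2)Hp}\}
\]
has at most $e^{(1+\eta/2)Hp}$ elements, and contains $\bs$ with probability tending to one. Let $\widetilde\beta$ minimize $\|y'-\sqrt{s_0}\,Ob\|$ over $b\in\mathcal T$.

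\emph{Step 2: bound pairwise errors.}
Fix $\bs$ and $b\in\mathcal T$ such that $z=b-\bs$ has $xp>0$ nonzero entries. Given $O$, the probability that $b$ fits at least as well as $\bs$ is at most $\exp\{-s_0\|Oz\|^2/(8\sigma^2)\}$. Let $\zeta=\|Oz\|^2/\|z\|^2$. The product of $\zeta$ with an independent $\chi_p^2$ variable has the $\chi_k^2$ law. Jensen's inequality therefore gives $\E e^{-up\zeta}\le(1+2u)^{-k/2}$ for $u\ge0$. Since $\|z\|^2\ge d_-^2xp$, the pairwise probability, averaged over $O$, is at most $e^{-pE(x)}$, where
\[
E(x)=\frac q2\log\Big(1+\frac{cx}{\sigma^2}\Big),\qquad c=\frac{s_0d_-^2}4 .
\]
The number of such $b$ is at most $e^{pS(x)}$, where
\[
S(x)=\min\{(1+\eta/2)H,\ x\log(eM/x)\}.
\]

\emph{Step 3: compare the exponents.}
Fix $x_0\in(0,1)$ such that $S\le H/4$ on $(0,x_0]$. For small $\sigma$ we have $E>S$ on $[\sigma^3,1]$, as the following cases show.
\begin{itemize}
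\item On $[x_0,1]$, we have $E(x)\ge E(x_0)\to(1+\eta)H$.
\item On $[\sigma,x_0]$, we have $E(x)\ge E(\sigma)\to(1+\eta)H/2$.
\item On $[\sigma^3,\sigma]$, concavity gives $E(x)\ge xE(\sigma)/\sigma\ge xH/(2\sigma)$, whereas $S(x)\le x(3L+\log(eM))$.
\end{itemize}
For fixed $\sigma$, the gap $E-S$ has a positive minimum on this compact interval. A union bound shows that $\widetilde\beta$ and $\bs$ differ in at most $\sigma^3p$ coordinates, outside an event $\mathcal E$ whose probability tends to zero. Thus $\mmse(X)\le d_+^2\{\sigma^3+\mathbb P(\mathcal E\mid X)\}$, and Markov's inequality completes the proof.
\end{proof}

\section{Proofs of the sharp low-noise limits}\label{app:sharp}

In this appendix $o(1)$ refers to $\sigma\downarrow0$. Two observations are used repeatedly, and both are uniform in $n$, $p$, $X$ and the procedure. First, rounding $\hb$ to the alphabet gives an average coordinate error probability of at most $4R/d_-^2$. Fano's inequality for each coordinate, with concavity of the binary entropy, shows that
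\begin{equation}\label{eq:fano}
R\le\sigma\quad\Longrightarrow\quad\iota\ge H-o(1).
\end{equation}
Second, for each fixed $c>0$,
\begin{equation}\label{eq:Lambda}
c\sigma^2/L^2\le R\le\sigma^2\quad\Longrightarrow\quad\Lambda=(1+o(1))L .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
\emph{Part (i).}
The right side of \eqref{eq:infoM} is nondecreasing in $R$. If a procedure has $R\le(1-\epsilon)\sigma^2q_\sigma^2$, then \eqref{eq:infoM}, \eqref{eq:fano} and \eqref{eq:Lambda} give
\[
H-o(1)\le\sqrt{1-\epsilon}\;q_\sigma\,(1+o(1))L=(1+o(1))\sqrt{1-\epsilon}\,H .
\]
This is impossible for small $\sigma$.

\emph{Part (ii).}
The matrix $X^TX$ has $k$ nonzero eigenvalues, all equal to $p/k\ge1$. Proposition~\ref{prop:null} and Lemma~\ref{lem:decode}, with $s_0=1$ and $\eta=\epsilon/3$, give
\[
\RL(X)\le2d_+^2\sigma^3+\sigma^2(k/p)^2
\]
with high probability. The claim follows because $(1+\epsilon/3)^2<1+\epsilon$ and $\sigma=o(q_\sigma^2)$.

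\emph{Part (iii).}
Choose procedures with quadratic loss and $R\le(1+o(1))\sigma^2q_\sigma^2$. By part (i), \eqref{eq:Lambda} applies. Taking $a=2$ and $\kappa=1/q_\sigma$ in \eqref{eq:infoW} gives
\[
H-o(1)\le(1+o(1))\frac L2\Big\{q_\sigma+\int\log_+(eq_\sigma s)\,\mu_p(ds)\Big\}.
\]
The integral is therefore at least $(1-o(1))q_\sigma$. The ratio $\log_+(ex)/x$ is continuous, tends to zero at $0$ and at $\infty$, and attains its maximum $1$ only at $x=1$. So it is at most $1-c_\eta$ when $|x-1|>\eta$, for some $c_\eta>0$. Consequently,
\[
1-o(1)\le\bar s_p-c_\eta\int s\,\mathbf 1\{|q_\sigma s-1|>\eta\}\,\mu_p(ds).
\]
Since $\bar s_p\le1$, we conclude that $\bar s_p\to1$ and that the last integral tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
\emph{Lower bound.}
For fixed $\sigma$ and all large $p$, Assumption~\ref{ass:rri} gives
\[
\bar s_p\le2\bar s,\qquad\int\log_+(s/s_+)\,\mu_p(ds)\le L^{-2}.
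\]
Apply Theorem~\ref{thm:design}(i) after dividing $X$, $y$ and $\sigma$ by $\sqrt{2\bar s}$. Every procedure then has $R\ge c\sigma^2/L^2$, with $c=c(\pi,\mu)>0$. Suppose that a procedure with quadratic loss has $R\le(1-\epsilon)\sigma^2H/(s_+L)$. Then \eqref{eq:fano} and \eqref{eq:Lambda} apply. With $a=1$ and $\kappa=s_+$, inequality \eqref{eq:infoW} reads
\[
H-o(1)\le O(L^{-1/2})+(1+o(1))\{(1-\epsilon)H+L^{-1}\},
\]
which is impossible for small $\sigma$.

\emph{Upper bound.}
Choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)<1+\epsilon$. Put $s_0=(1-\eta)s_+$ and $k=\lceil(1+\eta)q_\sigma p\rceil$. Since $\mu((s_0,\infty))>0$ and $q_\sigma\to0$, we have $s_k\ge s_0$ for each small $\sigma$ and all large $p$. Let $W$ be the projection onto the leading $k$ left singular vectors. The loss with weight $W$ is the unweighted loss for the data $Wy$ and the RRI design $WX$, which has rank $k$. By Proposition~\ref{prop:null} and Lemma~\ref{lem:decode}, with high probability
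\[
\RW(X)\le\RL(WX)\le2d_+^2\sigma^3+\frac{\sigma^2k}{ps_0}.
\]
For small $\sigma$ and large $p$, this is at most $(1+\epsilon)\sigma^2H/(s_+L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
If $\mu_2\succeq_{\rm cx}\mu_1$, testing with $\varphi(s)=\max\{s-s_+(\mu_2),0\}$ gives $s_+(\mu_1)\le s_+(\mu_2)$. Moreover $s_+\ge\bar s$, with equality only for the flat law. Finally, the endpoint law has the largest upper edge among laws on the interval with the given mean.
\end{proof}

\section{Proofs for unweighted least squares}\label{app:ls}

\begin{lemma}\label{lem:mono}
Let $g$ be proper, lower semicontinuous and convex on $\R^k$. For $\theta,z\in\R^k$, put $e_\sigma=(\prox_{\sigma g}(\theta+\sigma z)-\theta)/\sigma$. Then $\|e_\varsigma\|\le\|e_\sigma\|$ whenever $\varsigma\ge\sigma>0$.
\end{lemma}

\begin{proof}
We have $z-e_\sigma\in\partial g(\theta+\sigma e_\sigma)$, and likewise for $\varsigma$. Monotonicity of $\partial g$ gives $\ip{e_\varsigma-e_\sigma}{\sigma e_\sigma-\varsigma e_\varsigma}\ge0$. By Cauchy--Schwarz,
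\[
(\|e_\varsigma\|-\|e_\sigma\|)(\varsigma\|e_\varsigma\|-\sigma\|e_\sigma\|)\le0 .
\]
If $\|e_\varsigma\|>\|e_\sigma\|$, both factors would be positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
\emph{Part (i).}
The rank condition says that $\mu_p(\{0\})\to\mu(\{0\})$. The integral in \eqref{eq:null} therefore converges to
\begin{equation}\label{eq:rowlimit}
\int_{(0,\infty)}\frac{\sigma^2v}{\sigma^2+vs}\,\mu(ds)\le\sigma^2I_+ .
\end{equation}
For small $\sigma$, Lemma~\ref{lem:decode} with $s_0=s_+/2$ gives $\mmse(X)\le2d_+^2\sigma^3$ with high probability. This proves (i).

For the lower bounds, we may assume by Lemma~\ref{lem:approx} that the procedure is regular. Passing to the column space of $X$, we may also assume that $n=k:=\rank X$. Put $\theta=X\bs$ and $\psi(y)=y-X\hb(y)$. Lemma~\ref{lem:jac} and its proof show that $\psi$ is a gradient with $0\preceq D\psi\preceq I$. For $u\in(0,1]$, the map $y\mapsto y-u\psi(y)$ is thus a one-Lipschitz gradient of a convex function. By \citet{Mor}, it equals $\prox_{\sigma g}$ for some proper, lower semicontinuous, convex $g$. Lemma~\ref{lem:mono} gives, for $\varsigma\ge\sigma$,
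\begin{equation}\label{eq:scaled}
\E\|Z-u\psi(y)/\sigma\|^2\ge\Gamma(\varsigma):=\varsigma^{-2}\inf_f\E\|f(\theta+\varsigma Z)-\theta\|^2,
\end{equation}
where the infimum is over proximal maps $f$.

\emph{Part (iii).}
Here $X$ is orthogonal, so $\Gamma(\varsigma)\ge p\,m_\pi(\varsigma^2)/\varsigma^2$. At $u=1$, the left side of \eqref{eq:scaled} equals $pR/\sigma^2$.

\emph{Part (ii), Step 1: choose the prior.}
Fix $s_0>0$ with $c':=\int_{(s_0,\infty)}s^{-1}\mu(ds)>c$, and fix $\epsilon\in(0,1)$. Let $\pi$ be the law of a centered, finite-valued function $B$ of $B_0\sim N(0,1)$, with $\E(B-B_0)^2\le\gamma^2<1$. For a proximal map $f$, the function $\theta\mapsto f(\theta+\varsigma Z)-\theta$ is one-Lipschitz, because $\mathrm{Id}-f$ is. Couple $\bs$ coordinatewise to a standard Gaussian signal, and bound the risk under that signal by its Bayes risk. This gives
\[
\sqrt{\Gamma(\varsigma)/p}\ge\Big(\int\frac{s}{s+\varsigma^2}\,\mu_p(ds)\Big)^{1/2}-\frac{\gamma\sqrt{\bar s_p}}{\varsigma}.
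\]
Choose first $\varsigma$ and then $\gamma$ small. By the rank condition, $\Gamma(\varsigma)\ge k-\epsilon p$ for all large $p$.

\emph{Step 2: bound the divergence of the residual.}
Let $\sigma\le\varsigma$. Since $c<c'\le1/s_0$, we may suppose that $R\le\sigma^2/s_0$. From $\psi=\sigma Z-X(\hb-\bs)$ we obtain $\E\|\psi\|^2\le K\sigma^2p$, where $K=2+2\sup_p\|X\|_{\rm op}^2/s_0$. Expanding \eqref{eq:scaled} with Stein's identity gives
\[
k-2u\,\E\tr D\psi+u^2Kp\ge k-\epsilon p .
\]
Taking $u=\sqrt\epsilon$ yields $2\,\E\tr D\psi\le(1+K)\sqrt\epsilon\,p$.

\emph{Step 3: return to the estimation error.}
Let $u_i$ be the left singular vectors, and put $C=\sum_{i:\,s_i>s_0}s_i^{-1}u_iu_i^T$. Then $X^TCX\preceq I_p$ and $0\preceq C\preceq s_0^{-1}I_k$. Using Stein's identity and $D\psi\succeq0$,
\[
\frac{pR}{\sigma^2}\ge\E\ip{Z-\psi/\sigma}{C(Z-\psi/\sigma)}
\ge\tr C-2\,\E\tr(CD\psi)\ge\tr C-\frac{(1+K)\sqrt\epsilon\,p}{s_0}.
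\]
Weak convergence gives $\liminf_p p^{-1}\tr C\ge c'$. Since $K$ and $s_0$ do not depend on $\epsilon$, a sufficiently small $\epsilon$ proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vamp}]
Put $r=m_\pi(\tau_0)/\tau_0\in(0,1)$. At $\tau=\tau_0$, the quantities in \eqref{eq:vamp} satisfy $\omega=\tau_0r/(1-r)$ and $x\le\mu((0,\infty))\le r$. Hence $T(\tau_0)\ge\tau_0$. As $T$ is continuous and bounded, it has a fixed point in $[\tau_0,\infty)$. Monotonicity of $m_\pi$ gives the first claim.

For the second, the left side of \eqref{eq:rowlimit} tends to zero as $\sigma\downarrow0$ by dominated convergence, even when $I_+=\infty$. Proposition~\ref{prop:null} and Lemma~\ref{lem:decode} complete the proof.
\end{proof}

\end{document}
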